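# Likelihood Reweighting by Scalar Score Control: Obstructions Without Noise, and a Data-Independent Controller With Arbitrarily Little

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work generates outliers from a pretrained diffusion model by multiplying its score by a scalar that depends on time and on the current log-likelihood. The target is a likelihood-reweighted distribution, such as the normalized power $p^{1-\lambda}$, but it was not known whether controllers of this form can reach it. We settle this question for exact scores and log-likelihoods of Gaussian-smoothed, boundedly supported data in $\mathbb R^n$.

For the probability flow ODE the answer is no. On an explicit family of product distributions, every scalar rescaling of the score, even one that knows the state and the data, has total variation error at least $1-2e^{-c\lambda^2n}$ for all $\lambda\in(0,1/2]$.

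With arbitrarily little injected noise, on a schedule that we design, the answer is yes. For each $\lambda<1$, radius $R$ and accuracy $\varepsilon$, a single controller reaches the target within $\varepsilon$ for all data from the ball of radius $R$ simultaneously. It acts only in an arbitrarily short initial window, at noise variance at least $(2n+1)R^2$. For centered data with distinct nonzero covariance eigenvalues, we also determine the closure of the reachable set: it consists of all densities that share the symmetries of the data. The positive results are existence theorems, with no bound on the controller's gain.

## 1 Introduction

Stress tests need scenarios that are unlikely under the data distribution but retain its structure. Mukherjee et al. (2026) formalized this through *likelihood reweighting*, which moves probability toward lower log-likelihood levels and preserves the conditional distribution on each level. Reweighting multiplies the score by a function of the log-likelihood. They therefore proposed inserting such a scalar factor, a *likelihood controller*, into the probability flow ODE (PF-ODE) of a pretrained diffusion model. Anonymous (2026) specialized the approach to exponential tilting and obtained one formula for all datasets.

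The appeal of this program is that a one-dimensional control law, chosen without reference to the data, would solve a high-dimensional sampling problem. However, the reweighted noisy densities need not form a diffusion path, so their scores need not generate the reweighted data. Anonymous (2026) leaves convergence to the target open. Behind that problem is a more basic one: does *any* likelihood controller work, and can it be independent of the data?

We first show that no choice of scalar repairs the deterministic sampler in general. Motion along the score can conserve quantities whose distribution the tilt changes, and it can meet barriers that are crossable in one direction only. On explicit product distributions, either effect drives the total variation error to one exponentially fast in the dimension.

Our main result is that arbitrarily little noise removes every such obstruction. Fix the dimension, a radius $R$, the initial and final noise levels, and a positive continuous weight with a mild growth bound. Then one controller approximates the reweighted distribution for every data distribution in the ball, with no assumption on its modes or isoperimetry. The controller acts during the first instants of sampling, which must take place at variance at least $(2n+1)R^2$. The ordinary PF-ODE does the rest. The proof shows that oscillating feedback can extract enough information from the log-likelihood to perform rejection sampling within a single trajectory.

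Finally, we allow the controller to depend on the data. We characterize everything it can approximately generate when the data are centered and have distinct nonzero covariance eigenvalues. We also show that, for a continuous positive density on a compact manifold, it can reweight the intrinsic likelihood while keeping samples exactly on the manifold. All results assume exact scores and log-likelihoods. They determine what likelihood control can achieve, but they do not supply an efficient algorithm.

## 2 Related Work

Scalar score rescaling is used for outlier generation (Mukherjee et al., 2026; Anonymous, 2026), temperature control (Xu et al., 2025; Li et al., 2026) and density guidance (Karczewski et al., 2025). It is known that tempering does not commute with noising (Du et al., 2023), and Goyal & Yadav (2026) describe the discrepancy through the posterior covariance. These results compare scores at each noise level, so they leave open that a scalar controller reaches the right endpoint by another path. Theorem 1 excludes this. Consistent samplers have been obtained by adding Markov chain correctors (Du et al., 2023) or weighted particles (Skreta et al., 2025), with guarantees in the limit of long mixing or many particles. Our sampler uses one trajectory and a vanishing total amount of noise. Alternating ODE steps with noise injections is itself standard (Karras et al., 2022).

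Our tools come from geometric control. We use enlargement of the set of available vector fields (Jurdjevic & Kupka, 1985), oscillatory approximation of Lie brackets (Kurzweil & Jarník, 1987), and the observation space of Hermann & Krener (1977). Oscillating feedback on a scalar output underlies extremum seeking (Dürr et al., 2013), where Scheinker & Krstić (2014) place the output in the phase, as we do. Using polynomial approximation to steer many systems with one input is the idea of ensemble control (Li & Khaneja, 2009; Agrachev & Sarychev, 2019). Controllability results for flows and densities typically assume that the fields are bracket generating (Agrachev & Caponigro, 2009; Raginsky, 2024). Here that condition can fail, the vector field is unknown to the controller, and only one scalar is observed.

## 3 Background

### 3.1 Score-Based Diffusion Models

Let $\mathcal P_R$ be the set of probability measures on $\{|x|\le R\}\subset\mathbb R^n$. It is compact in the weak topology. For $\mu\in\mathcal P_R$, let $p_s$ be the density of $\mu*\mathcal N(0,sI)$ and let $l_s=\log p_s$. The data density is $p_{s_0}$, where $s_0>0$ is the level at which sampling stops.

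We study the following equation, solved from $s=S$ down to $s=s_0$:

$$dX_s=-\frac{1+\kappa(s)}2\big[1+c(s,l_s(X_s))\big]\nabla l_s(X_s)\,ds+\sqrt{\kappa(s)}\,d\overline W_s,\qquad X_S\sim\mathcal N(0,SI).\tag{1}$$

For $c=0$, this is the PF-ODE when $\kappa=0$ and the reverse SDE when $\kappa=1$ (Song et al., 2021). The Ornstein–Uhlenbeck formulation with integrated schedule $B_t$ corresponds to $X_s=e^{B_t}x_t$ and $s=s_0+e^{2B_t}-1$. This substitution shifts the log-likelihood by a known function of time. The sampler of Anonymous (2026) has $\kappa=0$ and $c=-\lambda e^{-B_t}$.

### 3.2 Density Evolution

The function $l_s(x)$ is real analytic in $(s,x)$, and all its derivatives are jointly continuous in $(\mu,s,x)$. It satisfies

$$2\,\partial_sl=\Delta l+|\nabla l|^2.\tag{2}$$

If $y\sim\mu$ is observed as $x=y+\sqrt sZ$ with $Z$ standard Gaussian, Tweedie's formulas read

$$s\nabla l_s(x)=\mathbb E[y\mid x]-x,\qquad -s\nabla^2l_s(x)=I-s^{-1}\operatorname{Cov}(y\mid x).\tag{3}$$

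The second and third spatial derivatives of $l_s$ are bounded, uniformly over $\mathcal P_R$ and over $s$ bounded away from zero. Moreover,

$$\tfrac{2n}{2n+1}I\preceq-s\nabla^2l_s\preceq I\qquad\text{for } s\ge(2n+1)R^2.\tag{4}$$

## 4 Limits of Noise-Free Likelihood Control

### 4.1 Problem Formulation

**Definition 1 (Likelihood-reweighted measure, Mukherjee et al. (2026)).** For a weight $z:\mathbb R\to[0,\infty)$, let $\nu_z$ be the probability measure with density proportional to $z(l_{s_0})p_{s_0}$, when this can be normalized. The *exponential tilt* $\nu^\lambda$ corresponds to $z(u)=e^{-\lambda u}$ and has density proportional to $p_{s_0}^{1-\lambda}$.

If $L$ is the law of the log-likelihood under the data, then $z=d\eta/dL$ produces the log-likelihood law $\eta$. The $\rho$-outlier measures of Mukherjee et al. (2026) are those for which $\eta$ is stochastically smaller than $L$ and $W_1(L,\eta)\ge\rho$.

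**Definition 2 (Likelihood controller).** A likelihood controller is a pair $(c,\kappa)$ such that, on each interval of a finite partition of $[s_0,S]$, the noise rate $\kappa\ge0$ is constant, and $c(s,u)$ is smooth and is constant for large $|u|$. It *acts on* $[s_1,S]$ if $c$ and $\kappa$ vanish for $s<s_1$.

For such controllers, the drift in (1) is globally Lipschitz. Our lower bounds apply to a much larger class of gains.

**Definition 3 (Noise-free scalar sampler).** A noise-free scalar sampler is a process with $X_S\sim\mathcal N(0,SI)$ and $dX_s/ds=a_s\nabla l_s(X_s)$, where $a$ is any real process with integrable paths. The gain may depend on the state, its history, the data distribution and auxiliary randomness.

### 4.2 Conserved Quantities and One-Way Barriers

**Theorem 1 (Obstructions to scalar control).** *Fix $s_0>0$.*

*(a) There are a measure $\mu_1$ on the unit sphere of $\mathbb R^3$, with smooth positive density, and a constant $c_0>0$ with the following property. Let $n$ be a multiple of $3$ and $\mu=\mu_1^{\otimes n/3}$. For all $\lambda\in(0,1/2]$ and $S>s_0$, every noise-free scalar sampler satisfies*

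$$\mathrm{TV}(X_{s_0},\nu^\lambda)\ge1-2e^{-c_0\lambda^2n}.$$

*(b) For each $\lambda\in(0,1)$ there is a finitely supported $\mu_1$ on $\mathbb R$ with the following property. For all $n\ge1$ and $S>s_0$, every noise-free scalar sampler for $\mu=\mu_1^{\otimes n}$ satisfies*

$$\mathrm{TV}(X_{s_0},\nu^\lambda)\ge\max\{0.3,\;1-2e^{-n/25}\}.$$

The proof is in Appendix A.1. In (a), the scores at all noise levels are tangent to a fixed cone, and tilting changes the mass inside it. In (b), a zero of the score moves monotonically during sampling and cannot be overtaken.

**Remark 1.** In (a), Pinsker's inequality gives $\mathrm{TV}(p_{s_0},\nu^\lambda)=O(\lambda\sqrt n)$. Noise-free control therefore fails at the same scale, $\lambda\asymp n^{-1/2}$, at which the unmodified data stop approximating the target. In (b), the error is already visible in a single coordinate.

## 5 Realizing Likelihood Reweighting with Arbitrarily Little Noise

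Throughout Sections 5 and 6 we fix levels satisfying

$$0<s_0\le s_1<S,\qquad s_1\ge(2n+1)R^2.\tag{5}$$

The window $[s_1,S]$ may be arbitrarily short.

### 5.1 A Data-Independent Controller

**Theorem 2 (One controller for all data in a ball).** *Assume (5). Let $z$ be continuous and positive, with $z(u)=O(e^{-\lambda u})$ as $u\to-\infty$ for some $\lambda<1$. For every $\varepsilon>0$ there is a likelihood controller acting on $[s_1,S]$, with $0\le\kappa\le\varepsilon$, such that*

$$\sup_{\mu\in\mathcal P_R}\mathrm{TV}(X_{s_0},\nu_z)\le\varepsilon.$$

*The controller depends only on $n,R,s_0,s_1,S,z$ and $\varepsilon$.*

The theorem covers every exponential tilt with $\lambda<1$, including the negative values that lower the temperature. For a fixed $\mu$, any $d\eta/dL$ is an $L^1(L)$ limit of bounded positive continuous weights. Hence every likelihood-reweighted measure, and in particular every $\rho$-outlier measure, can be approximated.

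### 5.2 What a Likelihood Controller Can Observe

The controller sees $l_s$ only for $s\ge s_1$, whereas the target involves $l_{s_0}$. The following relation describes the information that feedback can recover.

**Definition 4 (Likelihood equivalence).** Let $V=\nabla l_s\cdot\nabla$. Let $\mathcal W$ consist of $l$ and all functions $f(\mu,s,x)$ obtained from it by applying $\partial_s$ and $V$ finitely many times, in any order. Write $(\mu,x)\sim(\mu',x')$ if

$$f(\mu,s,x)=f(\mu',s,x')\qquad\text{for all } f\in\mathcal W \text{ and } s>0.$$

A function of $(\mu,x)$ is *invariant* if it agrees on equivalent pairs.

Since $\mathcal W$ is closed under $\partial_s$ and its members are analytic, agreement at one value of $s$ implies equivalence. Theorem 2 is a special case of the next result.

**Theorem 3 (Invariant targets are reachable).** *Assume (5), and let $\mathcal K\subset\mathcal P_R$ be compact. Let $g:\mathcal K\times\mathbb R^n\to[0,\infty)$ be continuous and invariant, with $M(\mu)=\int g(\mu,x)\,dx$ finite, positive and continuous. For every $\varepsilon>0$ there is a likelihood controller acting on $[s_1,S]$, with $0\le\kappa\le\varepsilon$, such that*

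$$\sup_{\mu\in\mathcal K}\mathrm{TV}\big(X_{s_0},\,g(\mu,\cdot)/M(\mu)\big)\le\varepsilon.$$

### 5.3 Rejection Sampling at the Mode

For $s\in[s_1,S]$, inequality (4) shows that $l_s$ has a unique critical point, its mode $m=m(\mu,s)$. Define the likelihood deficit $U(x)=l_s(m)-l_s(x)$. We call the gradient lines of $l_s$ in $\mathbb R^n\setminus\{m\}$ *rays*. Each ray is parametrized by $U\in(0,\infty)$. Let $P_vx$ be the point with $U=v$ on the ray through $x$, and set $P_0x=m$.

**Proposition 1 (Ray maps).** *Fix a compact $\mathcal K\subset\mathcal P_R$ and a level $\sigma\in(s_1,S]$, and let $\Omega_\sigma=\{(\mu,x):\mu\in\mathcal K,\ x\ne m(\mu,\sigma)\}$. Let $E:\Omega_\sigma\to[0,\infty)$ be continuous, invariant, and nondecreasing in $U$ along each ray. Define the ray map $\Psi(x)=P_{E(\mu,x)}x$.*

*For every compact $K\subset\Omega_\sigma$, every $\varepsilon>0$ and every sufficiently small $\delta>0$, some likelihood controller with $\kappa=0$ has a flow map from $\sigma$ to $\sigma-\delta$ within $\varepsilon$ of $\Psi$ on $K$.*

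Ray maps cannot transfer mass between rays. All rays meet at the mode, however, so a Gaussian kick of size $r$ applied there selects a fresh ray. A ray map then accepts that ray with a suitable probability or returns the sample to the mode. Inequality (4) permits an acceptance probability of order $r^{1/2}$, while each attempt uses variance $r^2$. Thus $r^{-3/4}$ attempts suffice, and their total variance tends to zero. The proofs are in Appendices A.2–A.5.

## 6 Reachable Distributions and Manifold Data

When the controller may depend on the data, the equivalence relation can be computed under a condition on the covariance alone.

**Theorem 4 (The reachable set).** *Assume (5) and fix $\bar\kappa>0$. Let $\mu\in\mathcal P_R$ have mean zero, and suppose that the nonzero eigenvalues of its covariance are distinct. Let $G$ be the group of orthogonal maps that preserve $\mu$. Consider the laws of $X_{s_0}$ under likelihood controllers acting on $[s_1,S]$ with $\kappa\le\bar\kappa$. Their total variation closure is exactly the set of $G$-invariant, absolutely continuous probability measures.*

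If such data have no symmetry, every density can be approximated. The scalar form of a controller is therefore, by itself, no guarantee that its samples resemble the data.

Because control ends at $s_1$, the unmodified PF-ODE can also be continued to zero noise.

**Theorem 5 (Intrinsic outliers on a manifold).** *Let $(2n+1)R^2\le s_1<S$. Suppose $\mu\in\mathcal P_R$ has a continuous positive density $f$ on a compact embedded $C^1$ manifold $\mathcal M$ without boundary. Let $z$ be continuous and positive, and let $\varepsilon>0$. There is a likelihood controller, depending on $\mu$ and acting on $[s_1,S]$ with $\kappa\le\varepsilon$, for which $X_0=\lim_{s\downarrow0}X_s$ exists and lies in $\mathcal M$ almost surely. Moreover, the law of $X_0$ is within $\varepsilon$ in total variation of the normalization of $z(\log f)\,\mu$.*

The proofs are in Appendices A.6 and A.7.

## 7 Conclusion

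For exact models of bounded data, likelihood reweighting can be implemented by a control law that depends only on time and log-likelihood and is shared by all distributions in a given ball. Noise is essential: the PF-ODE has obstructions that no scalar gain removes, while arbitrarily little suitably scheduled noise suffices.

Our controllers oscillate rapidly and exploit the analyticity of the exact log-likelihood. We obtain no bound on their gain or on their tolerance to score error. We also switch the noise on and off, so the positive results do not cover the reverse SDE with constant $\kappa$. Quantitative versions for structured data, and the constant-noise case, remain open.

## A Proofs

### A.1 Obstructions to Scalar Control

Write $\beta=1-\lambda$. For product data, $\nu^\lambda$ is a product of copies of a measure $\nu_1$. Each block of the sampler follows its own score, with the common gain $a_s$.

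**Proof of Theorem 1(a).** Let $\Lambda(v)=(5v^3-3v)/2$ be the third Legendre polynomial. Let $\mu_1$ have density $1+\frac12\Lambda(y_3)$ relative to the uniform law on the sphere. By the Funk–Hecke formula, its smoothed density is

$$A_s(|x|)\Big[1+b_s(|x|)\,\Lambda\big(x_3/|x|\big)\Big],\qquad b_s(r)=\frac{\int_{-1}^1e^{rv/s}\Lambda(v)\,dv}{2\int_{-1}^1e^{rv/s}\,dv},$$

where $A_s(|x|)$ is the smoothed uniform law. Rodrigues' formula and $|\Lambda|\le1$ give $0<b_s(r)\le1/2$ for $r>0$.

Since $\Lambda'(\pm5^{-1/2})=0$, the score is tangent to the cone $\{5x_3^2=|x|^2\}$ for every $s$. It vanishes at the vertex because $\mu_1$ has mean zero. For each fixed integrable path $a$, the block equation has unique solutions, so no trajectory crosses the cone. Membership in $B=\{5x_3^2<|x|^2\}$ is therefore conserved.

Under a rotation-invariant law, $x_3/|x|$ is uniform on $[-1,1]$. The number of output blocks in $B$ is consequently $\mathrm{Bin}(n/3,5^{-1/2})$, whatever the gain.

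To estimate $\nu_1(B)$, set $\Gamma(t)=1-\frac12[(1+t)^\beta+(1-t)^\beta]$. Its coefficient of $t^2$ is $\beta\lambda/2$, and all its other Taylor coefficients lie in $[0,\beta\lambda/2]$. Hence

$$\frac{\beta\lambda}2t^2\le\Gamma(t)\le\frac{\beta\lambda}2\frac{t^2}{1-t^2}.$$

The mean of $\Lambda^2$ on $[-1,1]$ is $25/175$. On $\{|v|<5^{-1/2}\}$ its mean is $17/175$, and $\Lambda^2\le1/5$ there. Let $\bar\Gamma$ and $\bar\Gamma_B$ be the means of $\Gamma(b\Lambda)$ on these two intervals, where $b=b_{s_0}(|x|)$. Then

$$\bar\Gamma-\bar\Gamma_B\ge\frac{\beta\lambda b^2}2\Big(\frac{25}{175}-\frac{20}{19}\cdot\frac{17}{175}\Big)\ge\frac{\beta\lambda b^2}{50}.$$

Because $\Lambda$ is odd and both intervals are symmetric,

$$\nu_1(B)-5^{-1/2}=5^{-1/2}\,\frac{\int A_{s_0}^\beta(\bar\Gamma-\bar\Gamma_B)\,dx}{\int A_{s_0}^\beta(1-\bar\Gamma)\,dx}\ge\frac{\beta\lambda}{50\sqrt5}\,\frac{\int A_{s_0}^\beta b^2\,dx}{\int A_{s_0}^\beta\,dx}\ge c_1\lambda,$$

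with $c_1>0$ uniform over $\beta\in[1/2,1]$. Test whether the fraction of blocks in $B$ exceeds $5^{-1/2}+c_1\lambda/2$. Hoeffding's inequality gives the claim with $c_0=c_1^2/6$. ∎

**Proof of Theorem 1(b).** Let $\mu_1$ be the normalization of

$$\tilde\mu=2000\,\delta_0+100\,\delta_1+\frac1K\sum_{j=1}^K\delta_{-1-j/K}.$$

The score has the sign of

$$F(x,s)=\int(y-x)\,e^{-y(y-2x)/(2s)}\,\tilde\mu(dy).$$

For $0\le x\le1/4$, we have $y(y-2x)\in[1/2,1]$ at $y=1$, and $y(y-2x)\ge1$ for $y\in[-2,-1]$. Bounding each atom's contribution gives, for all $s>0$,

$$F(0,s)\ge98e^{-1/(2s)},\qquad F(x,s)\le-2000x+100e^{-1/(4s)},$$

$$\partial_xF\le-2000+8\cdot101<0,\qquad 2s^2\partial_sF\ge\Big(100\cdot\frac38-\frac{45}4\Big)e^{-1/(2s)}>0.$$

So the score has a unique zero $m_s\in(0,1/4)$. It is smooth and increasing in $s$, and $m_s\le e^{-1/(4s)}/20\le\sqrt s/10$.

In the forward clock $\tau=S-s$, each coordinate $x$ of the sampler satisfies

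$$\frac d{d\tau}(x-m_s)\ge-C|a_s|\,|x-m_s|.$$

By Grönwall's inequality, a coordinate that starts above $m_S$ ends above $m_{s_0}>0$. The coordinates start above $m_S$ independently, each with probability greater than $0.4$.

As $s_0\to0$, the measure $\nu_1$ concentrates on the atoms, with masses proportional to the $\beta$-th powers of their weights. This follows from $\max_jt_j^\beta\le(\sum_jt_j)^\beta\le\sum_jt_j^\beta$. The negative atoms thus receive limiting mass $K^\lambda/(K^\lambda+2000^\beta+100^\beta)$. Choose $K$ large and then $s_0$ small, so that $\nu_1((0,\infty))\le0.1$. Dilating $\mu_1$ transfers the example to any prescribed $s_0$.

The sign of the first coordinate gives the bound $0.3$. Testing whether more than $n/4$ coordinates are positive gives $1-2e^{-0.045n}$, by Hoeffding's inequality. ∎

### A.2 Rays and Invariance

**Lemma 1.** *Likelihood equivalence is preserved by the gradient flow of $l_s$ at any fixed $s>0$, and by the uncontrolled PF-ODE between any two positive levels.*

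**Proof.** Let $\mathcal Z$ be $V$ or $\partial_s-\frac12V$, viewed as an analytic vector field in $(s,x)$. Along an integral curve, each $f\in\mathcal W$ is an analytic function of the curve parameter. Its initial derivatives are the values of $\mathcal Z^kf\in\operatorname{span}\mathcal W$. These agree at equivalent starting points, so $f$ agrees along the two curves. ∎

Fix a compact $\mathcal K\subset\mathcal P_R$ and set

$$\Omega=\{(\mu,s,x):\mu\in\mathcal K,\ s\in[s_1,S],\ x\ne m(\mu,s)\}.$$

Call a function on $\Omega$ *smooth* if all its $(s,x)$-derivatives are jointly continuous in $(\mu,s,x)$. Call it *analytic* if it is also real analytic in $(s,x)$ for each $\mu$. By the implicit function theorem, $m$, $U$ and $P_v$ for $v>0$ are analytic. By (3), $|m|\le R$.

Let $\phi_\theta$ be the flow of $s\nabla l_s$ at fixed $s$. From (4), for $\theta\ge0$,

$$\frac{|x-m|^2}{3s}\le U(x)\le\frac{|x-m|^2}{2s},\qquad e^{-\theta}\le\frac{|\phi_\theta x-m|}{|x-m|}\le e^{-\frac{2n}{2n+1}\theta}.\tag{6}$$

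Since $l_s(m)=\lim_{\theta\to\infty}l_s(\phi_\theta x)$, Lemma 1 shows that $U$ is invariant. Equivalent points therefore need the same flow time to reach $U=v$, so $P_v$ preserves equivalence.

Finally, put $w=|\nabla l|^2$ and $Y=\nabla l/w$. We identify $Y$ with the corresponding derivation, so that $Yl=1$, $YU=-1$ and $V=wY$.

### A.3 Gains Realizable by Likelihood Feedback

For a smooth $h$ on $\Omega$, consider the equation

$$dx/ds=hY,\tag{7}$$

solved toward decreasing $s$. Take any subinterval of $[s_1,S]$ and any compact set of initial pairs $(\mu,x)$ whose solutions exist in $\Omega$ throughout that subinterval. Call $h$ *realizable* if, for every such choice, the endpoint map of (7) is a uniform limit of endpoint maps of likelihood controllers with $\kappa=0$.

Let $\mathcal V$ be the set of $h$ all of whose real multiples are realizable. It has three basic properties.

1. It contains $\chi(s,l)\,w$ for every smooth $\chi$. Take $c=-1-2\chi$, after cutting off $\chi$ outside the likelihood values visited.
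2. A smooth $h$ belongs to $\mathcal V$ if, on each compact subset of $\Omega$, it is a uniform limit of members of $\mathcal V$. This follows from Grönwall's inequality in a compact tube around the trajectories.
3. It is a linear space. Approximations on consecutive intervals can be composed, since flow maps are continuous with open domains. Rapid alternation between $2h_1$ and $2h_2$ then approximates the flow of $h_1+h_2$.

Write $\{g_1,g_2\}=g_1Yg_2-g_2Yg_1$.

**Lemma 2 (Averaging).** *Let $g_1,g_2,\psi$ be smooth, with $Y\psi=0$. Suppose that $(\partial_s\psi)g_1\cos k\psi$ and $(\partial_s\psi)g_2\sin k\psi$ belong to $\mathcal V$ for all $k>0$. Then $(\partial_s\psi)\{g_1,g_2\}\in\mathcal V$.*

**Proof.** Put $G_j=g_jY$. By hypothesis, the gain in

$$\dot x=\sqrt{2k}\,(\partial_s\psi)\,(G_1\cos k\psi+G_2\sin k\psi)$$

is realizable. Along its solutions, $d\psi/ds=\partial_s\psi$. Define $y=x-\sqrt{2/k}\,(G_1\sin k\psi-G_2\cos k\psi)$. Differentiation gives

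$$\begin{aligned}\dot y&=-2(\partial_s\psi)(DG_1\sin k\psi-DG_2\cos k\psi)(G_1\cos k\psi+G_2\sin k\psi)+O(k^{-1/2})\\&=(\partial_s\psi)\big[\{g_1,g_2\}Y+B_1\cos2k\psi+B_2\sin2k\psi\big]+O(k^{-1/2}),\end{aligned}$$

where $B_1,B_2$ are smooth vector fields independent of $k$. Set $\tilde y=y-(B_1\sin2k\psi-B_2\cos2k\psi)/(2k)$. Since $\dot x=O(k^{1/2})$,

$$\tilde y=x+O(k^{-1/2}),\qquad\dot{\tilde y}=(\partial_s\psi)\{g_1,g_2\}Y+O(k^{-1/2}).$$

These bounds are uniform while $x$ stays in a compact tube around the limiting trajectories. By Grönwall's inequality, for large $k$ it does stay there, and it converges uniformly. Scaling $g_1$ gives every real multiple. ∎

**Lemma 3.** *Every polynomial in $s$ and finitely many members of $\mathcal W$ is realizable.*

**Proof.** Let $\mathcal A$ be the linear space of analytic $f$ such that $\chi(s,l)f\in\mathcal V$ for every smooth $\chi$. It contains $w$. We show that it is an algebra containing $1$, $s$ and $\mathcal W$.

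*Step 1: products and derivatives along rays.* Let $f,g\in\mathcal A$. Lemma 2 with $\psi=s$ gives $\{\chi_1f,\chi_2g\}\in\mathcal V$ for all smooth $\chi_j(s,l)$. The identity

$$\{\chi f,\,lg\}-\{\chi lf,\,g\}=2\chi fg$$

shows that $fg\in\mathcal A$.

On any compact subset of $\Omega$, the functions $1-(1-w/C)^k\in\mathcal A$ converge uniformly to $1$ if $C$ is large. Hence $1\in\mathcal A$, and so $s,l\in\mathcal A$. The identity $\{\chi,f\}=\chi Yf-(\partial_u\chi)f$ then gives $Yf\in\mathcal A$.

*Step 2: functions constant on the classes of $\mathcal A$.* Write $\approx$ for the relation on $\Omega$ of agreeing on all members of $\mathcal A$. By Stone–Weierstrass and property 2, every smooth $\approx$-invariant function belongs to $\mathcal V$. Consequently, every analytic $\approx$-invariant function belongs to $\mathcal A$.

Since $V=wY$ preserves $\mathcal A$, the argument of Lemma 1 shows that $\phi_\theta$ preserves $\approx$. As in Appendix A.2, $U$ is then $\approx$-invariant and $P_v$ preserves $\approx$.

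*Step 3: time derivatives at constant likelihood.* Fix $f\in\mathcal A$ and $v>0$, and let $F=f\circ P_v$. Then $F\in\mathcal A$ and $YF=0$.

Take $\zeta\in C_c^\infty(0,\infty)$, a smooth $\chi(s,u)$, and $\tilde\chi$ with $\partial_u\tilde\chi=\chi$. Let $\psi=Cs+F$, with $C$ so large that $\partial_s\psi>0$ on the compact set $\{U\in\operatorname{supp}\zeta\}$. Define

$$g_1=\frac{\zeta(U)}{\partial_s\psi},\qquad g_2=g_1\,\tilde\chi(s,l),$$

extended by zero off that set. The oscillating functions in Lemma 2 are now $\zeta(U)\cos k\psi$ and $\zeta(U)\tilde\chi\sin k\psi$. They are smooth and $\approx$-invariant, so they lie in $\mathcal V$. The lemma gives $\zeta(U)^2\chi/(C+\partial_sF)\in\mathcal V$. Therefore $\mathcal V$ contains

$$\zeta(U)^2\chi\Big(C-\frac{C^2}{C+\partial_sF}\Big),$$

which converges uniformly to $\zeta(U)^2\chi\,\partial_sF$ as $C\to\infty$. Since $\zeta$ is arbitrary, $\partial_sF\in\mathcal A$.

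The derivation $\mathcal D=\partial_s+(\partial_sU)Y$ annihilates $U$. On $\{U=v\}$ we have $f=F$, and hence $\mathcal Df=\mathcal DF=\partial_sF$. As $v$ is arbitrary and $U$ is $\approx$-invariant, $\mathcal Df$ is $\approx$-invariant and belongs to $\mathcal A$. It follows that $\mathcal A$ is preserved by

$$\widetilde{\mathcal D}=\mathcal D-(\mathcal Dl)Y=\partial_s-(\partial_sl)Y.$$

*Step 4: the full time derivative.* From $\partial_sw=2wY(\partial_sl)$ we obtain

$$\widetilde{\mathcal D}w=2w^{3/2}\,Y\big(w^{-1/2}\partial_sl\big).$$

By (2), the function

$$Y\big(w^{-1/2}\Delta l\big)=w^{-3/2}\,\widetilde{\mathcal D}w-Y\big(w^{1/2}\big)$$

is therefore $\approx$-invariant. By (4), $w^{-1/2}\Delta l\to0$ as $U\to\infty$. Integrating along the ray gives

$$\big(w^{-1/2}\Delta l\big)(x)=\lim_{v\to\infty}\int_{U(x)}^v\big[Y(w^{-1/2}\Delta l)\big](P_{v'}x)\,dv'.$$

Thus $\Delta l$ is $\approx$-invariant, and (2) gives $\partial_sl\in\mathcal A$. Hence $\partial_s=\widetilde{\mathcal D}+(\partial_sl)Y$ preserves $\mathcal A$. So does $V$, and we conclude that $\mathcal W\subset\mathcal A$. ∎

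### A.4 Ray Maps

**Proof of Proposition 1.** At level $\sigma$, use the coordinates $\omega=(\mu,P_1x)$ and $y=\log U(x)$. Let $j_\eta$ be a smooth probability density supported in $[-\eta,\eta]$, and define

$$\Theta(\omega,y)=\eta y+\big(j_\eta*\log(E(\omega,\cdot)+\eta)\big)(y).$$

By monotonicity and continuity of $E$, we have $e^\Theta\to E$ uniformly on compact sets as $\eta\to0$. It therefore suffices to approximate $(\omega,y)\mapsto(\omega,\Theta)$ for a fixed $\eta$.

The derivative $\partial_y\Theta$ is continuous and at least $\eta$. Hence $\Theta_\tau=(1-\tau)y+\tau\Theta$ is an increasing diffeomorphism in $y$ for each $\tau\in[0,1]$. This isotopy is the flow of

$$dx/d\tau=HY,\qquad H=-U\cdot(\Theta-\mathrm{id})\circ\Theta_\tau^{-1}.$$

The gain $H$ is continuous. It is invariant because equivalent points have the same $U$ and the same function $E(\omega,\cdot)$. Solutions are unique, since they stay on their rays and the equation on each ray is $C^1$ in $y$.

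The trajectories from $K$ lie inside a compact shell $\{v^{-1}\le U\le v\}$, away from its boundary. On this shell, Stone–Weierstrass approximates $H$ uniformly by polynomials $\hat H(\tau,f_1,\dots,f_j)$, with $f_i\in\mathcal W$ evaluated at $s=\sigma$. The corresponding flows converge uniformly on $K$. Indeed, for any convergent sequence of initial pairs, Arzelà–Ascoli shows that the approximate solutions have subsequential limits. Each limit solves the original equation, whose solution is unique.

Fix a sufficiently accurate $\hat H$. By Lemma 3, the gain

$$h=-\delta^{-1}\hat H\big((\sigma-s)/\delta,\ f_1(\mu,s,x),\dots,f_j(\mu,s,x)\big)$$

is realizable. In the clock $\tau=(\sigma-s)/\delta$, its vector field converges uniformly on the shell, as $\delta\to0$, to the field $\hat HY$ frozen at $\sigma$. Its flow converges as well, which proves the claim. ∎

We next interleave ray maps with noise. A *protocol* consists of levels $S\ge\sigma_0>\dots>\sigma_J>\sigma_{J+1}=s_1$, bounded ray maps $\Psi_k$ at $\sigma_k$ for $0\le k\le J$, and variances $0<r_k^2\le\frac\varepsilon2(\sigma_k-\sigma_{k+1})$. It defines the chain

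$$\xi_0\sim\mathcal N(0,SI),\qquad\xi_{k+1}=\Psi_k(\xi_k)+r_kZ_k,\tag{8}$$

with independent standard Gaussian vectors $Z_k$.

**Lemma 4.** *For any protocol, the law of $\xi_{J+1}$ is a total variation limit, uniformly in $\mu\in\mathcal K$, of laws of $X_{s_1}$ under likelihood controllers with $\kappa\le\varepsilon$.*

**Proof.** Set $c=-1$ and $\kappa=0$ above $\sigma_0$. On each interval $[\sigma_{k+1},\sigma_k]$, use at most the first half to approximate $\Psi_k$ by Proposition 1. On the remainder, set $c=-1$ and choose the constant $\kappa\le\varepsilon$ that injects variance $r_k^2$. The result is the chain (8) with approximate maps $\hat\Psi_k$ and states $\hat\xi_k$. Couple the two chains through the same $\xi_0$ and $Z_k$.

Each $\xi_k$ is tight and has a bounded density, uniformly in $\mu$. With probability arbitrarily close to one, $(\mu,\xi_k)$ therefore lies in a fixed compact subset of $\Omega_{\sigma_k}$. Let the approximations converge uniformly on compact sets. By induction, $\hat\Psi_k(\hat\xi_k)-\Psi_k(\xi_k)\to0$ in probability, uniformly in $\mu$. The last Gaussian increment bounds the total variation distance by

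$$\mathbb E\min\big\{1,\,|\hat\Psi_J(\hat\xi_J)-\Psi_J(\xi_J)|/r_J\big\}\longrightarrow0.\qquad∎$$

### A.5 Reaching Invariant Targets

**Proof of Theorem 3.**

*Step 1: reductions.* Let $T$ be the PF-ODE flow from $s_1$ to $s_0$. It is a diffeomorphism carrying $p_{s_1}$ to $p_{s_0}$, so the pullback of the density $g$ is

$$g(Tx)\,p_{s_1}(x)/p_{s_0}(Tx).$$

This function is continuous, has the same mass as $g$, and is invariant by Lemma 1. We may therefore assume $s_0=s_1$.

By Scheffé's lemma, the functions $g(\mu,\cdot)$ form a compact family in $L^1$. Let $\sigma_*=(s_1+S)/2$, and let $U_*$ be the deficit at that level. Add a small constant to $g$ and multiply by a continuous cutoff in $U_*$. At total variation cost $\varepsilon/4$, we may assume that $g>0$ exactly on a shell $\{v_1<U_*<v_2\}$, where $0<v_1<v_2<\infty$.

Write $\hat g=g/M$. Fix $r_*>0$ with $r_*^2\le\frac\varepsilon2(\sigma_*-s_1)$, small enough that convolution with $\mathcal N(0,r_*^2I)$ changes each $\hat g$ by at most $\varepsilon/4$.

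For small $r>0$, define

$$N=\lceil r^{-3/4}\rceil,\qquad\sigma_k=\sigma_*+\frac{2r^2}\varepsilon(N+1-k)\quad(0\le k\le N+1).$$

Take $r_0=\dots=r_N=r$ and $r_{N+1}=r_*$. All these levels are within $O(r^{5/4})$ of $\sigma_*$. Constants below may depend on the quantities already fixed, but not on $r$, $k$ or $\mu$.

*Step 2: mass on a ray.* At a level $\sigma=\sigma_k$, write $x=\phi_\theta\omega$ with $\omega\in\Sigma=\{U=1\}$. By Liouville's formula,

$$dx=J_\theta(\omega)\,d\theta\,\varsigma(d\omega),\qquad J_\theta(\omega)=\exp\int_0^\theta\sigma\Delta l_\sigma(\phi_{\theta'}\omega)\,d\theta',$$

where $\varsigma$ is $\sigma|\nabla l_\sigma|$ times surface measure on $\Sigma$ (counting measure if $n=1$). By (4), $e^{-n\theta}\le J_\theta\le e^{-2n\theta/3}$ for $\theta\ge0$. Put

$$\bar f(\omega)=\int_{\mathbb R}f(\phi_\theta\omega)J_\theta(\omega)\,d\theta.$$

If $f$ is continuous, invariant and compactly supported, this integral and its partial integrals are continuous and invariant, by (2) and Lemma 1. For small $r$, continuity in $\sigma$ bounds $\bar g$ above and below by positive constants.

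*Step 3: an invariant approximation of the Gaussian kick.* Define the invariant functions

$$Q(x)=4\sigma\int_0^\infty U(\phi_\theta x)\,d\theta,\qquad\gamma(x)=(2\pi r^2)^{-n/2}e^{-Q(x)/(2r^2)}\,(1-2U(x))_+.$$

Taylor's theorem gives $(x-m)\cdot\nabla U=2U+O(|x-m|^3)$. Hence

$$\frac d{d\theta}|\phi_\theta x-m|^2=-4\sigma U(\phi_\theta x)+O(|\phi_\theta x-m|^3).$$

Integrating and using (6) yields $Q=|x-m|^2+O(|x-m|^3)$. The lower bounds in (6) also give $Q\ge\frac23|x-m|^2$. The inequality $|e^{-a}-e^{-b}|\le|a-b|e^{-\min(a,b)}$ now shows that $\gamma$ is within $O(r)$ of $\mathcal N(m,r^2I)$ in $L^1$.

Write $m_k,\gamma_k,\Sigma_k$ for these objects at level $\sigma_k$. Since $|m_k-m_{k-1}|=O(r^2)$,

$$\|\gamma_k-\mathcal N(m_{k-1},r^2I)\|_{L^1}\le Cr.\tag{9}$$

Let $\theta_r=\frac{2n+1}{2n}\log(\sqrt{3S}/r)$. For $\omega\in\Sigma$ and $\theta\ge\theta_r$, inequality (6) gives $|\phi_\theta\omega-m|\le r$. Therefore

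$$\bar\gamma(\omega)\ge C^{-1}r^{-n}\int_{\theta_r}^\infty e^{-n\theta}\,d\theta\ge C'^{-1}r^{1/2}.$$

We can thus choose $\alpha=c_2r^{1/2}$, with $c_2>0$ constant, such that $2\alpha\bar g\le\bar\gamma$ on every ray at every level $\sigma_k$.

*Step 4: selecting a ray.* Let $\Psi_0$ send every point to $m_0$. For $1\le k\le N$ and $x=\phi_\theta\omega$ at level $\sigma_k$, define

$$\varrho(x)=\frac1{\alpha\bar g(\omega)}\int_{-\infty}^\theta\gamma(\phi_{\theta'}\omega)J_{\theta'}(\omega)\,d\theta'.$$

Let $E=1$ where $\varrho\le1$, let $E=0$ where $\varrho\ge1+r$, and interpolate linearly in $\varrho$. This function is continuous, invariant and nondecreasing in $U$ along rays. Let $\Psi_k$ be its ray map.

After applying $\Psi_k$, call the sample *waiting* if it is at $m_k$, *accepted* if it is on $\Sigma_k$, and *lost* otherwise.

On each ray, the $\gamma$-mass of $\{\varrho\le1\}$ is exactly $\alpha\bar g(\omega)$, and that of $\{1<\varrho<1+r\}$ is $r\alpha\bar g(\omega)$. By (9), a waiting sample is lost in the next round with probability $O(r)$. The subprobability law of its accepted position is within $O(r)$ in total variation of

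$$\alpha M\,(P_1^{\sigma_k})_\#\hat g,$$

where the superscript indicates the level.

The probability of waiting through all $N$ rounds is at most $(1-\alpha M+Cr)^N\to0$. The errors sum to $O(Nr)\to0$. Thus the law of the first accepted position is within $o(1)$ of a mixture of the laws $(P_1^{\sigma_k})_\#\hat g$. Moreover, $P_1^{\sigma_k}\to P_1^{\sigma_*}$ on the support of $g$, uniformly in $k$ and $\mu$.

With probability tending to one, $|Z_k|\le r^{-1/8}$ for all $k\le N$. On this event, the next kick takes an accepted sample to a point with $U=1+O(r^{7/8})$. Since $\varrho=0$ where $U\ge1/2$, the sample is accepted again, having moved by $O(r^{7/8})$. Its total displacement after first acceptance is $O(Nr^{7/8})=O(r^{1/8})$.

Let $\omega_N=\Psi_N(\xi_N)$. We have shown that, along any sequences $r\to0$ and $\mu_r\to\mu$, this point lies on $\Sigma_N$ with probability tending to one and converges in law to $(P_1^{\sigma_*})_\#\hat g$.

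*Step 5: selecting a point on the ray.* Work at level $\sigma_*=\sigma_{N+1}$. Let $q(\omega,\cdot):[0,1]\to[v_1,v_2]$ be the quantile function of $U_*$ under the conditional law of $\hat g$ on the ray through $\omega$. The conditional distribution function is jointly continuous, invariant and strictly increasing on $[v_1,v_2]$. Hence $q$ is jointly continuous and invariant.

With $\Phi$ the standard normal distribution function, set

$$A(x)=\Phi\left(\frac{U_*(x)-1}{r\,|\nabla U_*(P_1x)|}\right),\qquad E(x)=q\big(P_1x,A(x)\big).$$

This $E$ satisfies the hypotheses of Proposition 1. Let $\Psi_{N+1}$ be its ray map.

When $\omega_N\in\Sigma_N$, the point $\xi_{N+1}=\omega_N+rZ_N$ satisfies

$$U_*(\xi_{N+1})=1+r\nabla U_*(\omega_N)\cdot Z_N+O\big(r^2(1+|Z_N|^2)\big).$$

Since $Z_N$ is independent of $\omega_N$, the pair $(P_1\xi_{N+1},A(\xi_{N+1}))$ converges in law to $(P_1)_\#\hat g\otimes\mathrm{Unif}[0,1]$. By the continuous mapping theorem, $\Psi_{N+1}(\xi_{N+1})$ converges in law to $\hat g$.

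Adding the fixed increment $r_*Z_{N+1}$ gives pointwise convergence of densities, and hence total variation convergence, to $\hat g*\mathcal N(0,r_*^2I)$. This holds along every convergent sequence $\mu_r$. By compactness of $\mathcal K$, some fixed $r$ makes the error at most $\varepsilon/4$ for all $\mu$. Lemma 4 implements that protocol with a further error of at most $\varepsilon/4$. Together with the two errors in Step 1, this proves the theorem. ∎

**Proof of Theorem 2.** Take $\mathcal K=\mathcal P_R$ and $g=z(l_{s_0})e^{l_{s_0}}$, which is positive, continuous and invariant. We have

$$p_{s_0}(x)\le(2\pi s_0)^{-n/2}\exp\big(-(|x|-R)_+^2/(2s_0)\big),$$

and the growth condition gives $g\le Cp_{s_0}^{1-\lambda}$. By dominated convergence, $M(\mu)$ is finite and continuous. Theorem 3 applies. ∎

### A.6 The Reachable Set

**Proof of Theorem 4.** Equation (1) is equivariant under $G$, and its initial law is $G$-invariant. Given the Brownian path, its solution map is bi-Lipschitz, so the output law is absolutely continuous. Both properties pass to total variation limits.

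For the converse, take $\mathcal K=\{\mu\}$. Let $C_\mu$ be the covariance matrix and $b=\frac12\mathbb E[y|y|^2]$. As $s\to\infty$ with $x$ fixed,

$$-2s\Big(l_s(x)+\frac n2\log(2\pi s)\Big)\to|x|^2+\mathbb E|y|^2,\qquad s\nabla l_s(x)=-x+\frac{C_\mu x-b}s+O(s^{-2}).$$

The first limit shows that $|x|^2$ is invariant. By Lemma 1, each operator $\nabla l_s\cdot\nabla$ preserves smooth invariant functions. By the second expansion, so do $x\cdot\nabla$ and $(C_\mu x-b)\cdot\nabla$.

Closure under $x\cdot\nabla$ implies that the homogeneous parts of an invariant polynomial are invariant. The quadratic part of $(C_\mu x-b)\cdot\nabla(x^\top C_\mu^jx)$ is $2x^\top C_\mu^{j+1}x$. By induction, $x^\top C_\mu^jx$ is invariant for every $j\ge0$.

Equivalent points $x,x'$ therefore have projections of equal length on each eigenspace of $C_\mu$. Thus $x'=DOx$, where $D$ changes signs along the eigenvectors with nonzero eigenvalue, and $O$ acts orthogonally on $\ker C_\mu$ and fixes its complement. Every such $O$ belongs to $G$, because $\mu$ is supported on the range of $C_\mu$. Every element of $G$ commutes with $C_\mu$, and hence with each $D$.

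Since $p_{s_0}(x)=p_{s_0}(x')$, either $D\in G$, or both points lie in

$$\mathcal N_0=\bigcup_{D\notin G}\{p_{s_0}\circ D=p_{s_0}\}.$$

This finite union is closed and $G$-invariant. It has measure zero, because Gaussian convolution is injective and $p_{s_0}$ is analytic.

It follows that every continuous $G$-invariant function vanishing on $\mathcal N_0$ is invariant in the sense of Definition 4. Any $G$-invariant density is an $L^1$ limit of nonnegative, compactly supported functions of this kind: approximate it on the complement of $\mathcal N_0$ and average over $G$. Theorem 3, with $\varepsilon\le\bar\kappa$, completes the proof. ∎

### A.7 Intrinsic Outliers on a Manifold

**Proof of Theorem 5.** Let $T_s$ be the PF-ODE flow from $s_1$ to $s$, and let $\xi\sim p_{s_1}$. Then $T_s\xi\sim p_s$. By (3) and Jensen's inequality, $\mathbb E|\nabla l_s(T_s\xi)|\le\sqrt{n/s}$. The trajectory thus has finite expected length. Its limit $T_0\xi$ exists almost surely and has law $\mu$.

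Let $k=\dim\mathcal M$ and $f_s=(2\pi s)^{(n-k)/2}p_s$. Writing $\mathcal M$ locally as a graph over its tangent space shows that $f_s\to f$ pointwise on $\mathcal M$ as $s\to0$. Choose a bounded positive continuous $\tilde z$ that equals $z$ on the range of $\log f$. By Lemma 1, the functions

$$g_{s,\delta}(x)=\tilde z\big(\log f_s(T_\delta x)\big)\,p_{s_1}(x)$$

are continuous and invariant. Let $\delta\to0$ and then $s\to0$. By dominated convergence, they converge in $L^1$ to $z(\log f(T_0x))\,p_{s_1}(x)$, whose pushforward under $T_0$ is $z(\log f)\,\mu$.

Apply Theorem 3 with $\mathcal K=\{\mu\}$, $s_0=s_1$, accuracy $\varepsilon/2$ and a sufficiently close $g_{s,\delta}$. The law of $X_{s_1}$ is absolutely continuous, so $X_0=T_0X_{s_1}$ exists and lies in $\mathcal M$ almost surely. Pushing forward by $T_0$ does not increase total variation, which gives the stated bound. ∎
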